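# A nested-ball convergence proof for single step Newton-type methods for non-smooth operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the local and semilocal convergence of the method $x_{n+1}=x_n-L(x_n)^{-1}F(x_n)$ in Banach spaces, under the conditions of Amat, Argyros, Busquier, Hernández-Verón and Martínez and with their radii. The semilocal proof rests on one inclusion between two balls, and uses neither a majorizing sequence nor a series. Uniqueness follows from a single substitution. Two clauses of the published semilocal theorem are false as printed and are proved here in corrected form. In one degenerate case the iterates reach the boundary of the ball. Also, the uniqueness ball must be centered at the initial guess, with two arguments interchanged in the condition on its radius. Scalar examples show that these corrections are needed.

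## 1 Introduction

Let $X,Y$ be Banach spaces, let $D\subset X$ be nonempty, open and convex, and let $F:D\to Y$ be continuous. We wish to approximate a solution of

$$F(x)=0. \tag{1}$$

Frequently $F=F_1+F_2$, where only $F_1$ is Fréchet differentiable. One then replaces the derivative in Newton's method by some $L(x)\in\mathfrak L(X,Y)$, the space of bounded linear operators, and obtains

$$\begin{cases}x_0\in D,\\ x_{n+1}=T(x_n),\quad n\ge0,\end{cases}\qquad T(x):=x-L(x)^{-1}F(x). \tag{2}$$

The choice $L=F_1'$ is Zincenko's method [10]. Adding a divided difference of $F_2$ gives methods of Newton–Steffensen type.

Newton-like methods are classically studied through scalar majorizing sequences, as by Rheinboldt [8] and, with a non-differentiable term, by Chen and Yamamoto [4]. Amat, Argyros, Busquier, Hernández-Verón and Martínez gave a local and a semilocal theorem for the whole family (2) [1, Theorems 2 and 3]. Related studies are [3], for single point schemes, and [2], for two-point methods.

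The semilocal proof in [1] is the only proof of that theorem known to us. It estimates the first four steps separately and sums a geometric progression to keep the iterates in a ball. It then sums a second progression to obtain the Cauchy property. For uniqueness it refers to the local case, where the convergence argument is run again with another solution as the target.

Our aim is a simpler proof. We attach to each point $x$ a closed ball, centered at $x$, with radius proportional to the step taken from $x$. The equation that defines the convergence radius in [1] says that the ball of $x_2$ fits inside the convergence ball. Each later ball lies inside the preceding one. This one inclusion shows that the iterates exist, locates them, and gives their convergence with an error bound. Uniqueness needs no iteration.

The tools are not new. Maps that shorten consecutive steps by a fixed factor are the iterated contractions of Ortega and Rheinboldt [7, Section 12.3], and their treatment by nested balls appears in Kuhlmann and Kuhlmann [6, Section 8]. Ferreira and Svaiter [5] simplified the proof of Kantorovich's theorem by means of invariant sets built from a scalar majorant, and we use the same normalization as they do. Our contribution is to recognize the radius equation of [1] as an inclusion of balls, and to settle the uniqueness statements.

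We obtain the local theorem of [1] in full, with one hypothesis removed. We obtain semilocal existence and convergence under unchanged hypotheses and with the same radius. The semilocal clauses on the open ball and on uniqueness cannot be proved as printed, because they are false. Remark 4 describes the corrections.

Section 2 contains the proofs, Section 3 the counterexamples, and Section 4 the conclusions.

## 2 Convergence Analysis by nested balls

We write $U(x,t)$ and $\bar U(x,t)$ for the open and closed balls, with $\bar U(x,0)=\{x\}$. Only two standard facts are used.

- *Banach's lemma.* If $A\in\mathfrak L(X,X)$ and $\|A-I\|\le a<1$, then $A$ has a bounded inverse and
$$(1-a)\|h\|\le\|Ah\|\qquad\text{for all } h\in X. \tag{3}$$
- *Nested balls.* If a decreasing sequence of closed balls in $X$ has radii tending to zero, then the centers converge to a point that lies in every ball. Indeed, each ball contains all later centers, and $X$ is complete.

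Both sets of conditions below involve an invertible operator $B$. Replacing $F$ and $L$ by $B^{-1}F$ and $B^{-1}L$ changes neither $T$ nor the solutions of (1). So **in the proofs we take $Y=X$ and $B=I$**. An inequality involving a scalar function is assumed only where that function is defined.

### 2.1 Local Convergence Analysis

Let $v_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $v_0(0)=0$. Assume that $v_0(t)=1$ has a least positive root $r_0$. Let $v:[0,r_0)\to[0,\infty)$ be continuous and nondecreasing, and put

$$g(t)=\frac{v(t)}{1-v_0(t)}.$$

Assume that $g(t)=1$ has a least positive root $r$. Since $g$ is nondecreasing, $g<1$ on $[0,r)$. The conditions (A) are:

- $(a_1)$ The point $x^*\in D$ solves (1), and $B\in\mathfrak L(X,Y)$ has a bounded inverse.
- $(a_2)$ $\|B^{-1}(L(x)-B)\|\le v_0(\|x-x^*\|)$ for all $x\in D$.
- $(a_3)$ For all $x\in D\cap\bar U(x^*,r_0)$ and all solutions $y$ of (1),
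$$\|B^{-1}(F(x)-L(x)(x-y))\|\le v(\|x-y\|)\,\|x-y\|.$$
- $(a_4)$ $\bar U(x^*,r)\subset D$.

**Remark 1** In [1] there is a further condition $(a_5)$, namely $v(r^*)<1-v_0(r)$ for some $r^*\ge r$, and uniqueness is asserted in $D\cap\bar U(x^*,r^*)$. This condition implies $v(r^*)<1$, so the next result contains [1, Theorem 2]. Removing $(a_5)$ matters, because it can never hold: $v(r^*)\ge v(r)=1-v_0(r)$.

**Theorem 2** *Assume (A) and let $x_0\in U(x^*,r)$. Then the iterates (2) exist, lie in $U(x^*,r)$, converge to $x^*$, and satisfy*

$$\|x_{n+1}-x^*\|\le\frac{v(\|x_n-x^*\|)}{1-v_0(\|x_n-x^*\|)}\,\|x_n-x^*\|\le\|x_n-x^*\|<r. \tag{4}$$

*If $0\le r^*<r_0$ and $v(r^*)<1$, then (1) has no other solution in $D\cap\bar U(x^*,r^*)$.*

**Proof** Let $t=\|x-x^*\|<r$. By $(a_2)$ and Banach's lemma, $T(x)$ exists, and

$$L(x)(x^*-T(x))=F(x)-L(x)(x-x^*).$$

So (3) and $(a_3)$ give $\|T(x)-x^*\|\le g(t)\,t$. This yields the existence of the iterates and (4). Each step multiplies the error by at most $g(\|x_0-x^*\|)<1$, so $x_n\to x^*$.

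Let $y\in D\cap\bar U(x^*,r^*)$ be a solution. By $(a_2)$ we have $L(x^*)=I$. Hence $(a_3)$ at $x=x^*$ gives $\|x^*-y\|\le v(r^*)\|x^*-y\|$, and $y=x^*$. □

### 2.2 Semilocal Convergence Analysis

Let $w_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and assume that $w_0(t)=1$ has a least positive root $\rho_0$. Let $w:[0,\rho_0)^2\to[0,\infty)$ be continuous and nondecreasing in each variable. Given $\eta\ge0$, put

$$C_1=\frac{w(\eta,0)}{1-w_0(\eta)},\qquad C_2=\frac{w\big(\frac{\eta}{1-C_1},\eta\big)}{1-w_0\big(\frac{\eta}{1-C_1}\big)},\qquad C(t)=\frac{w(t,t)}{1-w_0(t)}.$$

Assume that there is a least positive number $\rho$ with

$$\rho=(1+C_1)\eta+\frac{C_1C_2\,\eta}{1-C(\rho)}. \tag{5}$$

These definitions presuppose that $\eta$, $\eta/(1-C_1)$ and $\rho$ lie in $[0,\rho_0)$. Since (5) forces $\eta>0$, it follows that $C_1<1$. The conditions (H) of [1] are:

- $(h_1)$ $x_0\in D$, and $B\in\mathfrak L(X,Y)$ has a bounded inverse.
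- $(h_2)$ $\|B^{-1}(L(x)-B)\|\le w_0(\|x-x_0\|)$ for all $x\in D$.
- $(h_3)$ For all $x,y\in D\cap\bar U(x_0,\rho_0)$,
$$\|B^{-1}(F(y)-F(x)-L(x)(y-x))\|\le w(\|y-x_0\|,\|x-x_0\|)\,\|y-x\|.$$
- $(h_4)$ $\bar U(x_0,\rho)\subset D$ and $\|x_1-x_0\|\le\eta$.
- $(h_5)$ $w(\rho,\rho^*)<1-w_0(\rho)$ for some $\rho^*\in[\rho,\rho_0)$.

We give the argument first and then state the theorem.

Put $K=\bar U(x_0,\rho)$ and $q=C(\rho)$. By $(h_5)$ we have $q<1$. By $(h_2)$ and Banach's lemma, $T$ is defined on $K$. For $x\in K$ set

$$s(x)=\|T(x)-x\|,\qquad S(x)=\bar U\Big(x,\frac{s(x)}{1-q}\Big).$$

*The balls are nested.* Suppose that $x$ and $y=T(x)$ lie in $K$. The definition of $T$ gives

$$L(y)(y-T(y))=F(y)=F(y)-F(x)-L(x)(y-x).$$

So, by (3) and $(h_3)$,

$$s(y)\le\frac{w(\|y-x_0\|,\|x-x_0\|)}{1-w_0(\|y-x_0\|)}\,s(x)\le q\,s(x). \tag{6}$$

Thus $\|y-x\|+\frac{s(y)}{1-q}\le\frac{s(x)}{1-q}$, which gives $S(y)\subset S(x)$. Since $S(x)$ always contains $T(x)$, we have shown that

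$$S(x)\subset K\quad\Longrightarrow\quad S(T(x))\subset S(x). \tag{7}$$

*The ball of $x_2$ lies in $K$.* As $\|x_1-x_0\|\le\eta\le\rho$, the first inequality in (6) gives $s(x_1)\le C_1\eta$. Hence

$$\|x_2-x_0\|\le(1+C_1)\eta\le\min\Big\{\rho,\frac{\eta}{1-C_1}\Big\},$$

and the same inequality gives $s(x_2)\le C_1C_2\eta$. So the two terms on the right of (5) bound, respectively, $\|x_2-x_0\|$ and the radius of $S(x_2)$. Therefore $S(x_2)\subset K$.

*Convergence.* By (7), all the iterates exist and

$$K\supset S(x_2)\supset S(x_3)\supset\cdots.$$

The radii tend to zero by (6), so $x_n$ converges to a point $x^*$ common to these balls. By $(h_2)$ we have $\|F(x_n)\|\le\|L(x_n)\|\,s(x_n)\le2s(x_n)\to0$. Hence $F(x^*)=0$.

*Uniqueness.* Let $y\in D\cap\bar U(x_0,R)$ be a solution, where $R<\rho_0$. Then (3) and $(h_3)$ at $x=x^*$ give

$$(1-w_0(\rho))\|y-x^*\|\le\|L(x^*)(y-x^*)\|\le w(R,\rho)\|y-x^*\|.$$

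So $y=x^*$ whenever $w(R,\rho)<1-w_0(\rho)$.

*The boundary of $K$.* If $C_1>0$, then $C_2>0$ and $q>0$ by monotonicity. In this case $x_0,x_1,x_2$ are interior to $K$ by (5). For $n\ge2$, the point $x_{n+1}$ either equals $x_n$ or is interior to $S(x_n)\subset K$, so every iterate is interior to $K$. If $C_1=0$, then $\rho=\eta$ and $s(x_1)=0$, so $x_n=x_1$ for all $n\ge1$.

This proves the following result.

**Theorem 3** *Assume (H).*

1. *The iterates (2) exist, lie in $\bar U(x_0,\rho)$ and converge to a solution $x^*\in\bar U(x_0,\rho)$ of (1). With $q=C(\rho)<1$,*
$$\|x_n-x^*\|\le\frac{\|x_{n+1}-x_n\|}{1-q}\le\frac{C_1C_2\,q^{\,n-2}}{1-q}\,\eta,\qquad n\ge2.$$
2. *The iterates lie in the open ball $U(x_0,\rho)$, except when $C_1=0$ and $\|x_1-x_0\|=\eta$. In that case $x_1=x^*$ lies on its boundary.*
3. *Equation (1) has no other solution in $D\cap\bar U(x_0,R)$, for any $R\in[\rho,\rho_0)$ such that*
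$$w(R,\rho)<1-w_0(\rho). \tag{8}$$
*One may always take $R=\rho$. One may take $R=\rho^*$ if $w(\rho^*,\rho)\le w(\rho,\rho^*)$, in particular if $w$ is symmetric.*

**Remark 4** Apart from the error bound, this differs from [1, Theorem 3] in two places.

- The exception in part 2 is absent from [1]. Example 5 shows that it occurs.
- In [1], uniqueness is asserted in a set $D_3$ that is never defined. The set introduced with $(h_5)$ is $D\cap\bar U(x^*,\rho^*)$, and the other natural reading is $D\cap\bar U(x_0,\rho^*)$. Example 6 refutes the first reading even for symmetric $w$, and Example 7 refutes both for general $w$. The argument indicated in [1], applied to a solution $y\in D\cap\bar U(x_0,\rho^*)$, gives
$$\|x_{n+1}-y\|\le\frac{w(\rho^*,\rho)}{1-w_0(\rho)}\,\|x_n-y\|.$$
It therefore requires (8) with $R=\rho^*$, and part 3 contains its conclusion.

## 3 Examples

Write $t_+=\max\{t,0\}$. In all three examples,

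$$X=Y=D=\mathbb R,\quad x_0=0,\quad B=1,\quad\eta=1,\quad w_0(t)=\tfrac16(t-6)_+,\quad\rho_0=12.$$

In each case $(h_1)$, $(h_2)$ and $(h_4)$ are immediate, and $x_1=x^*=1$. Condition $(h_3)$ holds if $|E(x,y)|\le w(|y|,|x|)$ for all distinct $x,y\in[-12,12]$, where

$$E(x,y)=L(x)-\frac{F(y)-F(x)}{y-x}.$$

**Example 5 (the boundary is reached)** Take $F(x)=x-1-(x-13)_+$, $L\equiv1$ and $w\equiv0$. Then $E=0$, $C_1=C_2=0$ and $\rho=1$, and (H) holds with $\rho^*=1$. However, $x_1=1\notin U(x_0,\rho)$.

**Example 6 (the center cannot be $x^*$)** Take

$$F(x)=x-1-4\big(x-\tfrac52\big)_+,\qquad L\equiv1,\qquad w(a,b)=\tfrac12+7(\max\{a,b\}-2)_+.$$

If $x,y\le\frac52$, then $E=0$. Otherwise $|E|\le4\le w(|y|,|x|)$. So $(h_3)$ holds.

We have $C_1=C_2=\frac12$ and $C(t)=\frac12$ on $[0,2]$. Hence $\rho=2$, and $(h_5)$ holds with $\rho^*=2$. Although $w$ is symmetric, the second solution $3$ lies in $\bar U(x^*,\rho^*)$.

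**Example 7 (the order of the arguments in (8) matters)** Take

$$F(x)=x-1-2(x-6)_+,\qquad L(x)=1-\tfrac16(x-6)_+,\qquad w(a,b)=\tfrac12+2(a-2)_+.$$

The difference quotients of $F$ lie in $[-1,1]$, and $0\le L\le1$ on $[-12,12]$. So $|E|\le2$, which gives $(h_3)$ when $|y|\ge3$.

Now let $|y|<3$. If $x\le6$, then $E=0$. If $x=6+u$ with $0<u\le6$, then

$$E=\frac{2u}{x-y}-\frac u6,\qquad u+3\le x-y\le15,$$

and therefore

$$-\frac15\le\frac{2u}{15}-\frac u6\le E\le\frac{2u}{u+3}-\frac u6=\frac12-\frac{(u-3)^2}{6(u+3)}\le\frac12.$$

This proves $(h_3)$.

As in Example 6, $C_1=C_2=\frac12$ and $\rho=2$. Since $w(2,11)=\frac12$, condition $(h_5)$ holds with $\rho^*=11$. The second solution $11$ lies in both $\bar U(x_0,\rho^*)$ and $\bar U(x^*,\rho^*)$.

## 4 Conclusions

Under the conditions (H), the semilocal convergence of method (2) comes down to the inclusion (7), and the radius equation (5) starts the chain of balls at $x_2$. This replaces both summations in [1] without changing the radius. In the local and semilocal settings alike, uniqueness is obtained by evaluating the hypothesis at $x^*$. The local theorem holds without the unsatisfiable condition $(a_5)$, and the semilocal theorem holds with the corrections described in Remark 4.
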